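# Cooperative Integer Programming Games: Exactness of the Stability Formulation by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Hildebrand and Büyüktahtakın (2026) proved that their mixed-integer model of a cooperative integer programming game projects exactly onto the payoffs of stable coalition structures. We give a simpler, self-contained proof under the same hypotheses. Once the partition is fixed, eliminating the auxiliary variables leaves the definition of the Core on each block. Every step is an equivalence, so one calculation replaces the original proposition on validity and separation and the two inclusions built on it. The calculation also applies to the disaggregated model, the lifted cuts, and smaller big-$M$ constants.

**Keywords:** cooperative game theory, coalition structures, extended formulations

## 1 Introduction

Agents who pool their budgets can afford indivisible projects that none of them could fund alone. A planner must then decide who works with whom, and must share out each group's profit so that no part of the group prefers to leave.

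Let $N=\{1,\dots,n\}$ be the players, and let $V(c)$ be the value of coalition $c\subseteq N$, with $V(\emptyset)=0$. For $v\in\mathbb R^N$ write $v(s)=\sum_{i\in s}v_i$. The restriction of $v$ to $c$ is in the *Core* of $c$ when

$$
v(c)=V(c),\qquad v(s)\ge V(s)\quad\forall s\subseteq c. \tag{1}
$$

A *stable coalition structure* (SCS) is a partition of $N$ together with a vector $v$ that satisfies (1) on every block. It is *optimal* (an OSCS) if no SCS has larger $v(N)$. Let $\mathcal S$ be the set of payoff vectors of SCSs.

In a *cooperative integer programming game* (CIPG), each $V(c)$ is the optimum of a mixed-integer program. The main theorem of Lee et al. (2026, Theorem 1) identifies $\mathcal S$ with the projection of one explicit mixed-integer system. We ask how little argument this identity needs.

### 1.1 Literature Review

Games with coalition structures were studied by Aumann and Drèze (1974). The stability notion above is the strong fission resistance of Yang (2023), who describes the stable payoffs of a partition as the product of the Cores of its blocks.

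On the optimization side, Owen (1975) obtains coalition values from pooled linear programs. Guajardo and Rönnqvist (2015) model the choice of a coalition structure in logistics. Öner and Kuyzu (2021) select one coalition and a Core allocation for it in a single mixed-integer program.

The closest work is Lee et al. (2026), to whom the model and the theorem are due. Theirs is the only earlier proof we know. Their Section 3.1 explains the rows of the model. Their Proposition 3 shows that the stability inequalities hold at stable points and cut off blocked ones. They then prove two inclusions, one from each half of that proposition.

We keep their reading of the rows, their observation that an open gate has a nonpositive right-hand side, and their use of the inequalities for $s=c$ and $s=\{i\}$. Two other ideas are classical. One is to check a formulation by fixing its binary variables (see Vielma, 2015). The other is to view the Core as the payoffs that are attainable and unblocked (see Aumann, 1961).

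### 1.2 Contributions and Outline

The original proof is already elementary. Our saving is in the number of things that have to be proved.

- **Exactness in one pass.** Lee et al. deduce the open-gate inequalities from stability, which gives a statement about stable points only. We deduce them from the model's own bound $v\ge0$, so they can be deleted without changing the feasible set at that partition. The rest of the system reduces reversibly to (1). There is no preliminary proposition and no separate converse (Theorem 1).

- **Other formulations.** The same reduction handles general CIPGs and the disaggregated model. One further observation covers the lifted cuts and weakens the hypothesis on the big-$M$ constants (Corollary 1).

Section 2 recalls the game. Section 3 states the model, proves the theorem and treats the variants, and Section 4 concludes. No proof below relies on a cited result.

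## 2 Cooperative Integer Programming Games

In a CIPG each coalition $c$ has a mixed-integer set of *plans*, and each plan earns a profit. Let $P(c)$ be the set of these profits, with $P(\emptyset)=\{0\}$. Then

$$V(c)=\max P(c).$$

The theorem is stated for the following resource allocation game. Remark 1 covers other CIPGs.

Item $j$ of a finite set $R$ has weight $a_j>0$ and is available to the players in $I_j\subseteq N$. Player $i$ has a budget $b^i$ and a usage vector $x^i$, indexed by the items available to it. It has unit profits $p^i_j\ge0$, capacities $u^i_j$, and private constraints $B^ix^i\le d^i$. An item is *common* in $c$ if $|I_j\cap c|\ge2$. Put $u_j(c)=\sum_{i\in I_j\cap c}u^i_j$, and fix a pooling parameter $\alpha\in(0,1]$. A plan for $c$ is a solution $(x,y)$ of

$$
\begin{aligned}
&0\le x^i\le u^i,\qquad B^ix^i\le d^i &&\forall i\in c,\\
&y_j=\sum_{i\in I_j\cap c}x^i_j\in\mathbb Z_+ &&\forall j\in R,\\
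&\sum_{j\in R}a_jy_j\le\sum_{i\in c}b^i,\\
&y_j\le\alpha\,u_j(c) &&\forall j\text{ common in }c.
\end{aligned}\tag{2}
$$

Its profit is $\sum_{j\in R}\sum_{i\in I_j\cap c}p^i_jx^i_j$.

This is program (5) of Lee et al., with the symbol $y_j$ extended to items that are not common. For such an item, $y_j$ is either zero or the usage of its only user, which they also require to be an integer. Like them, we assume the zero plan is feasible. The plans then form a nonempty compact set, so the maximum $V(c)$ exists, and

$$0\le V(c)\le M:=\sum_{j\in R}\sum_{i\in I_j}p^i_ju^i_j .$$

## 3 A Mixed-Integer Formulation

### 3.1 The aggregated formulation

We list the rows of the model of Lee et al. in three blocks. Groups are indexed by $g\in N$, and each row is imposed for all values of its free indices.

*Assignment:*

$$
z_{ig}\in\{0,1\},\qquad \sum_g z_{ig}=1,\qquad z_{ig}=0\ \text{ if } i<g,\qquad \sum_i z_{ig}\le n\,z_{gg}. \tag{3}
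$$

Write $c(g)=\{i:z_{ig}=1\}$. These rows say that the nonempty sets $c(g)$ partition $N$ and that each has $g$ as its smallest element. The solutions of (3), which we call *assignments*, therefore correspond one to one with the partitions of $N$.

*Production:*

$$0\le x^{i,g}\le u^iz_{ig},\qquad B^ix^{i,g}\le d^iz_{ig}, \tag{4a}$$

$$y^g_j=\sum_{i\in I_j}x^{i,g}_j\in\mathbb Z_+,\qquad \sum_j a_jy^g_j\le\sum_i b^iz_{ig},\qquad \pi_g=\sum_j\sum_{i\in I_j}p^i_jx^{i,g}_j, \tag{4b}$$

$$y^g_j\le\sum_{i\in I_j}u^i_jz_{ig}, \tag{4c}$$

$$w^g_j\in\{0,1\},\qquad 2w^g_j\le\sum_{i\in I_j}z_{ig}\le(|I_j|-1)\,w^g_j+1, \tag{4d}$$

$$y^g_j\le\alpha\sum_{i\in I_j}u^i_jz_{ig}+M_j(1-w^g_j). \tag{4e}$$

Here $M_j\ge0$ is any constant with $M_j\ge(1-\alpha)u^i_j$ for all $i\in I_j$. At $\alpha=1$, row (4e) follows from (4c) and row (4d) only defines $w$, so both may be omitted.

*Payoffs*, in the linearization of McCormick (1976):

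$$
v_i\ge0,\qquad 0\le\phi_{ig}\le Mz_{ig},\qquad v_i-M(1-z_{ig})\le\phi_{ig}\le v_i,\qquad \pi_g=\sum_i\phi_{ig}. \tag{5}
$$

### 3.2 Stability inequality and exactness

For each group $g$ and each $s\subseteq N$, the *gated stability inequality* is

$$
v(s)\ \ge\ V(s)-M_s\Bigl(|s|-\sum_{i\in s}z_{ig}\Bigr). \tag{6}
$$

At an assignment the bracket equals $|s\setminus c(g)|$. The gate is *closed* if $s\subseteq c(g)$ and *open* otherwise. Let $\mathcal F^{\mathrm{stab}}$ be the solution set of (3)–(6).

**Theorem 1 (Exact extended formulation; Lee et al., 2026).** *Suppose $V(\{i\})\ge0$ for all $i\in N$ and $M_s\ge\max\{V(s),0\}$ for all $s\subseteq N$. A vector $v$ and an assignment $z$ extend to a point of $\mathcal F^{\mathrm{stab}}$ if and only if $v$ and the partition of $z$ form an SCS. Consequently*

$$\operatorname{proj}_v(\mathcal F^{\mathrm{stab}})=\mathcal S,$$

*and maximizing $v(N)$ over $\mathcal F^{\mathrm{stab}}$ gives an OSCS.*

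*Proof.* Fix $v$ and $z$. No other variable is shared between groups, so we eliminate the others one group at a time. Let $c=c(g)$, possibly empty.

*Rows (4) reduce to $\pi_g\in P(c)$.* They set $x^{i,g}=0$ for $i\notin c$, and $w^g_j=1$ exactly when $j$ is common in $c$. Summing the bounds on $x$ gives (4c). It also gives (4e) when $j$ is not common, because then $y^g_j-\alpha u_j(c)\le(1-\alpha)u_j(c)\le M_j$. What remains is (2), with profit $\pi_g$.

*Rows (5) reduce to $\pi_g=v(c)$ and $v\in[0,M]^N$.* Their inequalities read $0\le\phi_{ig}=v_i\le M$ for $i\in c$, and $0=\phi_{ig}\le v_i\le M$ for $i\notin c$.

*Rows (6) reduce to $v(s)\ge V(s)$ for $s\subseteq c$.* Every other row has right-hand side at most $V(s)-M_s\le0$, so it follows from $v\ge0$.

The groups cover $N$. Hence $(v,z)$ extends if and only if every $c=c(g)$ satisfies

$$
v(c)\in P(c),\qquad v(s)\ge V(s)\ \ \forall s\subseteq c,\qquad 0\le v_i\le M\ \ \forall i\in c. \tag{7}
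$$

The second condition includes $v(c)\ge V(c)$, and $P(c)\cap[V(c),\infty)=\{V(c)\}$. So the first two conditions together are exactly (1). They imply the third, since the payoffs $v_i\ge V(\{i\})\ge0$ of the members sum to $V(c)\le M$. Thus (7) is equivalent to (1), which is vacuous for an empty group. Letting $z$ range over all assignments, that is, over all partitions, gives the remaining claims. $\square$

The maximum in Theorem 1 is attained, because $\mathcal S$ is a finite union of polytopes and contains $(V(\{i\}))_{i\in N}$.

### 3.3 Other formulations and lifted cuts

Nothing in this subsection is needed for Theorem 1.

**Remark 1 (General CIPGs).** Lee et al. (2026, Section EC.3) also assert the theorem for other coalition programs. In that setting, (4) is replaced by a copy of the coalition program in group $g$'s own variables, so at each assignment it again reduces to $\pi_g\in P(c(g))$. The rest of our proof uses only the hypotheses of the theorem and $\max P(c)=V(c)\le M$. It therefore applies unchanged with any $M\ge\max_cV(c)$, even if some coalitions with two or more members have negative value.

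**Remark 2 (The disaggregated formulation).** The second model of Lee et al. replaces (5) by

$$0\le v_{ig}\le Mz_{ig},\qquad v_i=\sum_g v_{ig},\qquad \pi_g=\sum_i v_{ig}.$$

At an assignment these rows say that $v_{ig}=v_iz_{ig}$, $v\in[0,M]^N$ and $\pi_g=v(c(g))$. This is the same reduction as for (5), so Theorem 1 holds for that model too.

The open rows can also be deleted by using $v_i\ge V(\{i\})$ in place of $v_i\ge0$. This is the familiar device of zero-normalizing a game.

**Corollary 1 (General gates).** *Suppose $V(\{i\})\ge0$ for all $i$. Replace the right-hand side of each row (6) by any function of $z$ that, at every assignment, equals $V(s)$ if $s\subseteq c(g)$ and is at most $\sum_{i\in s}V(\{i\})$ otherwise. Then the conclusions of Theorem 1 hold.*

*Proof.* Each player lies in some group, so the closed singleton rows give $v_i\ge V(\{i\})$ for all $i\in N$. Sums of these imply every open row. Deleting the open rows leaves the same system as in the proof of Theorem 1. $\square$

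**Remark 3 (Lifted cuts and smaller constants).** Put $\Delta(s)=V(s)-\sum_{i\in s}V(\{i\})$. For $\Delta(s)\ge0$, the lifted cut of Lee et al. is

$$
v(s)\ \ge\ \Delta(s)\Bigl(1-|s|+\sum_{i\in s}z_{ig}\Bigr)+\sum_{i\in s}V(\{i\})\,z_{ig}. \tag{8}
$$

Its right-hand side is $V(s)$ at a closed gate, and its first term is nonpositive at an open one. So Corollary 1 applies to it.

The corollary also applies to (6) whenever $M_s\ge\max\{\Delta(s),0\}$, since an open row then has right-hand side at most $V(s)-\Delta(s)$. This hypothesis is weaker than that of Theorem 1. With $M_s=\Delta(s)\ge0$, the right-hand side of (6) exceeds that of (8) by $\sum_{i\in s}V(\{i\})(1-z_{ig})$, which is nonnegative for $0\le z\le1$. With this constant, the basic inequality therefore implies the lifted one.

## 4 Conclusion

At a fixed partition, the model says that each block distributes a profit it can attain and that none of its subsets can do better alone. Those two conditions define the Core, and exactness follows. We have not tested whether the smaller constants of Remark 3 shorten solution times.
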